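# Variable Splitting without a Convergence Hypothesis: A Sharp Sobolev Threshold for PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable splitting trains a physics-informed neural network (PINN) together with an auxiliary variable for its gradient. Park, Song and Kang proved convergence to a generalized solution when the $L^p$ loss tends to zero and the auxiliary variable converges. We determine when the second hypothesis can be deleted. For uniquely solvable uniformly elliptic equations on Lipschitz domains, we bound the error by a constant times the unmodified loss, provided that $p\ge2$ and the principal coefficient lies in $W^{1,p'+1}$, where $p'=p/(p-1)$. For the $L^2$ loss this space is $W^{1,3}$ in every dimension, so the coefficient may be discontinuous. In each dimension $d\ge3$ both conditions are sharp: if either is relaxed, a sequence with vanishing loss can converge to a function that is not a solution. Without ellipticity, we show that coefficients in $W^{1,\max\{p,p'\}}$ make every generalized solution attainable, and that a vanishing penalty then forces the auxiliary variable to converge. This exponent is also sharp.

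## 1. Introduction

Partial differential equations (PDEs) for heterogeneous media have irregular coefficients and are often posed on domains with corners. Their solutions exist only in a generalized sense, and a numerical method for them needs a convergence theory at the same level of regularity.

PINNs (Raissi et al., 2019) train a network to make the residuals of the equation and the boundary condition small. Park, Song and Kang (2024) exhibited a degenerate equation for which these residuals tend to zero along a sequence with the wrong limit. They then studied variable splitting (VS-PINNs), in which a primary variable $u$ represents the solution and an auxiliary variable $V$ represents its gradient. Their main theorem states that if the loss of $(u_n,V_n)$ tends to zero and $V_n$ converges in $L^p$, then $u_n$ converges in $W^{1,p}$ to a generalized solution.

The convergence of $V_n$ is assumed there, and it already contains the convergence of the gradients. Removing this hypothesis is left open in that paper. So is the question of whether the loss can tend to zero when the solution is only a generalized one. We therefore ask:

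> *For which equations does a small variable splitting loss, with no information on the auxiliary variable, force a small error?*

For uniformly elliptic equations we give a complete answer in the Sobolev scale. Let $d\ge3$ and $1<p<\infty$. Vanishing $L^p$ loss implies convergence, for every uniquely solvable problem on a Lipschitz domain with principal coefficient in $W^{1,q}$, if and only if
$$p\ge2\qquad\text{and}\qquad q\ge p'+1 .$$
Sufficiency is our main result, Theorem 7, which gives an error bound linear in the loss. It allows nonsymmetric principal coefficients and bounded measurable lower-order terms. Necessity is Theorem 4.

For equations of arbitrary type the hypothesis cannot simply be deleted, because the example of Park et al. also applies to the split loss with $V_n=Du_n$. Theorem 10 covers this case. It shows that the loss can be driven to zero near every generalized solution, and that a vanishing penalty turns the convergence of $V_n$ into a conclusion.

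After a review of earlier work, Section 2 fixes the setting and states the results we quote. Section 3 constructs the counterexamples. Section 4 proves the convergence theorems and discusses their consequences, and Section 5 concludes.

### 1.1 Related Works

- **Failure of residual minimization.** Besides Park et al. (2024), Wang et al. (2022) found failures of the $L^p$ loss for Hamilton–Jacobi–Bellman equations. Esteve-Yagüe, Tsai and Osher (2026) found failures for conservation laws and Hamilton–Jacobi equations. Our examples are linear and uniformly elliptic. Their building block is an anisotropic version of the radial matrices of Meyers (1963) and Serrin (1964).

- **Convergence of first-order formulations.** Coercivity of first-order least squares is classical when the boundary condition holds exactly (Cai et al., 1994). For networks, see Bersetche and Borthagaray (2022) and Opschoor et al. (2024). Bonito et al. (2024) and Kim and Song (2025) strengthen the boundary norm to $H^{1/2}$.

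  With an $L^2$ boundary penalty, Li et al. (2022) treat the Laplacian, with a constant that depends on the auxiliary network. The closest result we know is Lemma 2 of Zeinhofer, Masri and Mardal (2023). It bounds the $H^{1/2}$ error by the $L^2$ loss for symmetric $W^{1,\infty}$ coefficients on $C^{1,1}$ domains. Our global norm is weaker than theirs, but we treat all Lipschitz domains and all $2\le p<\infty$, and we reach the optimal Sobolev class.

- **Boundary behavior of elliptic equations.** Our error bound rests on an integrability estimate for the adjoint boundary flux. For the Laplacian on Lipschitz domains, such estimates go back to Dahlberg (1977). They fail for general bounded coefficients (Caffarelli, Fabes and Kenig, 1981). The positive theory of Fefferman, Kenig and Pipher (1991) and Kenig and Pipher (2001) assumes scale-invariant Carleson conditions. A $W^{1,q}$ bound with $q<d$ gives no scale-invariant control, and to our knowledge Lemma 6 is new.

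- **Smooth approximation in graph norms.** Density of smooth functions in the graph space of a first-order operator goes back to Friedrichs (1944). Lemma 9 obtains it for Sobolev coefficients from the renormalization method of DiPerna and Lions (1989). Bouchut and Crippa (2006) relate renormalization to smooth approximation for transport equations. The last step of Theorem 10 is the standard argument for Tikhonov regularization (Engl et al., 1996).

## 2. Preliminaries

### 2.1 Notation

Throughout, $1<p<\infty$ and $s=p'=p/(p-1)$. We write $D$ for the weak gradient, $D\cdot$ for the divergence, $T$ for the trace, and $H^1=W^{1,2}$. The entrywise inner product of two matrices is denoted by a colon. The ball with center $x$ and radius $R$ is $B(x,R)$, and $B_R=B(0,R)$.

The relation $X\lesssim Y$ means $X\le CY$, and $X\approx Y$ means $X\lesssim Y\lesssim X$. A *Lipschitz epigraph in the direction $\zeta$* is the open region above the graph of a Lipschitz function on $\zeta^\perp$.

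### 2.2 PDEs and Generalized Solutions

We consider
$$\mathcal Nu:=-D\cdot(ADu)+b\cdot Du+cu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}$$
with bilinear form $\mathcal J(u,\psi)=\int_\Omega \big(ADu\cdot D\psi+(b\cdot Du+cu)\psi\big)$.

**Definition 1.** A function $u\in W^{1,p}(\Omega)$ is a *generalized solution* of (1) if $Tu=g$ and $\mathcal J(u,\psi)=\int_\Omega f\psi$ for all $\psi\in C_c^\infty(\Omega)$.

**Assumption 1.** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $A,b,c$ are real, bounded and measurable.

**Assumption 2.** $f\in L^p(\Omega)$, $g\in L^p(\partial\Omega)$, and (1) has a generalized solution $u^*$.

**Assumption 3.** $d\ge2$, and $A\xi\cdot\xi\ge\lambda_0|\xi|^2$ almost everywhere for some $\lambda_0>0$. The only $v\in H_0^1(\Omega)$ with $\mathcal Nv=0$ is $v=0$.

The first two assumptions are those of Park et al., apart from the weak differentiability of $A$, which each theorem will quantify. Section 4.2 does not use Assumption 3.

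### 2.3 Variable Splitting for PINNs

**Definition 2** (Park et al., 2024). For positive weights $\lambda_{\mathcal N},\lambda_D,\lambda_{\mathcal B}$, the variable splitting loss is
$$\begin{aligned}\mathcal L^{VS}_p(u,V)={}&\lambda_{\mathcal N}\|-D\cdot(AV)+b\cdot V+cu-f\|_{L^p(\Omega)}\\&+\lambda_D\|Du-V\|_{L^p(\Omega)}+\lambda_{\mathcal B}\|Tu-g\|_{L^p(\partial\Omega)},\end{aligned}$$
where $u\in W^{1,p}(\Omega)$ and $V\in W^{1,p}(\Omega,\mathbb R^d)$. The loss is $+\infty$ if the distribution $D\cdot(AV)$ is not in $L^p$.

The property under study is the following.

**Premise on residual minimization.** *Whenever $\mathcal L_p^{VS}(u_n,V_n)\to0$, the sequence $u_n$ converges in $L^1_{\rm loc}(\Omega)$ to a generalized solution.*

### 2.4 Known Estimates

In addition to textbook theory for smooth coefficients, we use five results. In (E1) and (E2), $A$ is bounded, measurable and uniformly elliptic.

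**(E1)** (Gilbarg and Trudinger, 2001, Theorems 8.15–8.18.) Let $r>d/2$ and $-D\cdot(AD\phi)=h$.

- If $\phi\in H_0^1(U)$, then $\|\phi\|_\infty\le C\|h\|_r$, where $C$ depends on $U$ only through a bound for $|U|$. With bounded lower-order terms, the same holds after adding $C\|\phi\|_2$ on the right.
- If $\phi\ge0$ solves the equation in $B_1$, then $\sup_{B_{3/4}}\phi\le C(\inf_{B_{3/4}}\phi+\|h\|_{L^r(B_1)})$.

**(E2)** (Carleson and boundary Hölder estimates; Caffarelli, Fabes, Mortola and Salsa, 1981; for nonsymmetric $A$, Kenig et al., 2000.) Let $E\ni0$ be a Lipschitz epigraph with $\operatorname{dist}(0,\partial E)=1$. For each $R$ there are $R',C,\alpha>0$ with the following property. Every nonnegative solution of $D\cdot(AD\phi)=0$ in $E\cap B_{R'}$ that vanishes on $\partial E\cap B_{R'}$ satisfies $\|\phi\|_{C^\alpha(\bar E\cap B_R)}\le C\phi(0)$. The constants depend only on $R$, $d$, and the ellipticity and Lipschitz constants.

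**(E3)** (Caffarelli, 1987; Caffarelli and Salsa, 2005, Chapter 11.) Let $E$ be a Lipschitz epigraph in the direction $\zeta$. Suppose $\phi\in C(\bar E)$ is a positive solution of $A_0:D^2\phi=0$ in $E$, with $A_0$ constant and elliptic, and $\phi=0$ on $\partial E$. Then $\zeta\cdot D\phi>0$ in $E$. This is the cited local monotonicity lemma for harmonic functions, applied to all dilations of $\phi$ after a linear change of variables.

**(E4)** (Verchota, 1984, Theorem 1.12.) A bounded Lipschitz domain $\Omega$ is exhausted by smooth domains $U_j\Subset\Omega$ such that $\int_{\partial U_j}v\to\int_{\partial\Omega}v$ for $v\in C(\bar\Omega)$. There is a field $\zeta\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with $\zeta\cdot\nu\ge1$ on every $\partial U_j$, where $\nu$ is the inner unit normal.

**(E5)** (DiPerna and Lions, 1989, Lemma II.1.) Let $X\in W^{1,m_1}_{\rm loc}(\mathbb R^d,\mathbb R^d)$ and $\phi\in L^{m_2}_{\rm loc}$, where $m_1<\infty$ and $1/m:=1/m_1+1/m_2\le1$. Define $X\cdot D\phi=D\cdot(X\phi)-\phi\,D\cdot X$. For any smooth, compactly supported, nonnegative mollifier $\eta_\tau$,
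$$X\cdot D(\eta_\tau*\phi)-\eta_\tau*(X\cdot D\phi)\to0\quad\text{in }L^m_{\rm loc}\text{ as }\tau\to0 .$$

## 3. Failure Mode of VS-PINNs

Uniform ellipticity does not imply the Premise. We show this in two steps.

1. Lemma 3 shows that a perturbation of $A$ that is small in $W^{1,q}$, with $q<s+1$, can make solutions arbitrarily sensitive to boundary errors in $L^p$.
2. Theorem 4 combines infinitely many such perturbations into one equation.

For the lemma, let $d\ge3$, $p\ge2$ and $1\le q<s+1$. Write $x=(y,z,t)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. Fix a smooth bounded convex domain with $B_3\cap\{t>0\}\subset\Omega\subset\{t>0\}$, and put $x_0=2e_d$.

For a smooth symmetric uniformly elliptic $A$, let $P_A$ be the Poisson kernel at $x_0$. It is smooth and positive, and $u(x_0)=\int_{\partial\Omega}P_Au$ for smooth solutions of $D\cdot(ADu)=0$.

**Lemma 3.** *There are constants $\Lambda,C$, depending only on $d,p,q$, with the following property. Let $B\subset B_1$ be a ball of radius $R$ centered on $\{t=0\}$. Let $A_0\in C^\infty(\bar\Omega)$ be symmetric, with $I\le A_0\le\Lambda I$, and with $A_0=I$ in $B$ and outside $B_1$. Then for every $n$ there is a symmetric $A\in C^\infty(\bar\Omega)$, equal to $A_0$ outside $B$, such that*
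$$I\le A\le\Lambda I,\qquad\|A-A_0\|_{W^{1,q}(\Omega)}\le CR^{d/q-1},\qquad\|P_A\|_{L^s(\partial\Omega)}\ge n .$$

**Proof.** Translate and dilate so that $B$ becomes the unit ball. This accounts for the factor $R^{d/q-1}$ and changes $\|P_A\|_s$ by a fixed factor. Choose $k$ with $\max\{q,2\}<k<s+1\le3$, and set
$$\gamma=\frac{d-2}{k-2}>1,\qquad a=\frac{k-1}{s}\in(0,1).$$
For $0<\eta\le1$, define
$$\xi=(0,z,t),\qquad\omega=(|y|^2+\eta^2)^\gamma,\qquad\mu^2=|\xi|^2+\omega,\qquad\theta=|\xi|^2/\mu^2 .$$
On $B_1$ we have $|D\omega|\lesssim\mu$ and $\Delta\omega\le C_0$, uniformly in $\eta$. Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Put
$$A=A_0+L\chi\,\frac{\xi\xi^{\mathsf T}}{\mu^2-a|\xi|^2},\qquad L=\frac{4+C_0}{1-a},\qquad\Lambda=1+\frac L{1-a}.$$
Then $I\le A\le\Lambda I$ and $|D(A-A_0)|\lesssim1/\mu\le1/\mu_0$, where $\mu_0^2=|\xi|^2+|y|^{2\gamma}$. The set $\{\mu_0<\ell\}$ has volume proportional to $\ell^{2+(d-2)/\gamma}=\ell^k$. Since $q<k$, the $W^{1,q}$ bound holds uniformly in $\eta$.

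Let $\psi=t\mu^{-a}$. Because $\xi\cdot D\psi=(1-a\theta)\psi$, we have $AD\psi=D\psi+L\mu^{-2}\psi\,\xi$ in $B_{1/2}\cap\Omega$. Differentiation gives
$$\begin{aligned}
(D_z^2+D_t^2)\psi&=\big(a(a+2)\theta-4a\big)\mu^{-2}\psi\ \ge\ -4\mu^{-2}\psi,\\
\Delta_y\psi&\ge-\tfrac a2(\Delta\omega)\mu^{-2}\psi\ \ge\ -C_0\mu^{-2}\psi,\\
D\cdot(\mu^{-2}\psi\,\xi)&=\big(3-(2+a)\theta\big)\mu^{-2}\psi\ \ge\ (1-a)\mu^{-2}\psi .
\end{aligned}$$
By the choice of $L$, it follows that $D\cdot(AD\psi)\ge0$ in $B_{1/2}\cap\Omega$.

Let $G$ be the Green function of $A$ with pole $x_0$. The constants in the rest of the proof may depend on $A_0$ and $B$, but not on $\eta$. On a fixed ball around $x_0$ we have $A=I$, so $G$ dominates the Laplace Green function of that ball. Harnack's inequality then bounds $G$ from below on compact subsets of $\Omega$.

Outside $B_{1/4}$ the matrices $A$ are uniformly bounded in $C^1$. Hopf's barrier therefore gives $G\gtrsim t\gtrsim\psi$ on $\partial B_{1/2}\cap\Omega$. By comparison, $G\gtrsim\psi$ in $B_{1/2}\cap\Omega$. Hence $P_A=D_tG\gtrsim\mu^{-a}$ on $\Gamma=B_{1/2}\cap\{t=0\}$, and
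$$\liminf_{\eta\to0}\|P_A\|_s^s\gtrsim\int_\Gamma\mu_0^{1-k}=\infty .$$
The integral diverges because $\{\mu_0<\ell,\ t=0\}$ has area proportional to $\ell^{k-1}$. It remains to take $\eta$ small. ∎

**Theorem 4.** *Let $d\ge3$, $1<p<\infty$ and $1\le q\le\infty$. Suppose that $p<2$ or $q<p'+1$. Then there is a problem (1) satisfying Assumptions 1–3, with symmetric $A\in W^{1,q}(\Omega)$ and with $b,c,f,g$ all zero, and there are $u_n,V_n\in C^\infty(\bar\Omega)$ such that:*

1. *$\mathcal L_p^{VS}(u_n,V_n)\to0$;*
2. *$(u_n,V_n)\to(u_\infty,Du_\infty)$ locally uniformly in $\Omega$, and $u_\infty$ is not a generalized solution.*

*If $p\ge2$, the domain is smooth and convex, and $A$ is smooth except at one boundary point.*

**Proof.** *The case $p\ge2$.* Start with $A_0=I$ and $R_1=1$. Suppose that $A_{n-1}=I$ in $B_{R_n}$. Apply Lemma 3 in the ball $B(\tfrac12R_ne_1,\tfrac14R_n)$ to obtain $A_n$. Its Poisson kernel $P_n$ satisfies $\|P_n\|_s\ge n$, and $A_n=I$ in $B_{R_n/4}$.

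Let $u_n\in C^\infty(\bar\Omega)$ solve $D\cdot(A_nDu_n)=0$ with boundary values $P_n^{s-1}/\|P_n\|_s^s$. Then
$$u_n>0,\qquad u_n(x_0)=1,\qquad\|Tu_n\|_p\le1/n .$$

We next make the flux vanish where later perturbations will be placed. In $B_{R_n/4}\cap\bar\Omega$, define the antisymmetric matrix
$$S_{ij}(x)=\int_0^1\tau^{d-2}\big(x_jD_iu_n(\tau x)-x_iD_ju_n(\tau x)\big)\,d\tau .$$
Since $u_n$ is harmonic there,
$$(D\cdot S)_i:=\sum_jD_jS_{ij}=\int_0^1\frac{d}{d\tau}\big(\tau^{d-1}D_iu_n(\tau x)\big)\,d\tau=D_iu_n(x).$$
Also $|S(x)|\le C_n|x|$. For $R_{n+1}\le R_n/10$, take a smooth cutoff $\chi_n$ supported in $B_{2R_{n+1}}$, equal to $1$ on $B_{R_{n+1}}$, with $|D\chi_n|\lesssim1/R_{n+1}$. Set
$$V_n=Du_n-D\cdot(\chi_nS).$$
Then $V_n=0$ in $B_{R_{n+1}}$, and antisymmetry gives $D\cdot(A_nV_n)=0$. Moreover $\|V_n-Du_n\|_p\le C_n'R_{n+1}^{d/p}$, with $C_n'$ independent of $R_{n+1}$. Choose $R_{n+1}$ so that this is at most $1/n$, and continue the induction.

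Since $q<d$, the series $\sum R_n^{d/q-1}$ converges. Thus $A_n\to A$ in $W^{1,q}$, with $I\le A\le\Lambda I$. Outside $B_{R_{n+1}}$ we have $A=A_n$, so $AV_n=A_nV_n$ in $\Omega$. Consequently
$$\mathcal L^{VS}_p(u_n,V_n)\le(\lambda_D+\lambda_{\mathcal B})/n .$$
By Harnack's inequality and interior estimates, a subsequence of $u_n$ converges in $C^1_{\rm loc}(\Omega)$ to some $u_\infty$ with $u_\infty(x_0)=1$. On each compact set, $V_n=Du_n$ for large $n$. The only generalized solution is $0$, because $W^{1,p}\subset H^1$.

*The case $p<2$.* The classical singularity at a reentrant edge suffices, with $A=I$. Choose $\alpha$ with $\max\{1/2,\,2/p-1\}<\alpha<1/p$. Using polar coordinates $(\varrho,\vartheta)$ for $(x_1,x_2)$, let
$$\Omega=\{0<\varrho<1,\ |\vartheta|<\pi/(2\alpha)\}\times(0,\pi)^{d-2}.$$
With $\kappa=\sqrt{d-2}$ and the modified Bessel functions $I_\alpha,K_\alpha$, put
$$u_\infty=\big(I_\alpha(\kappa)K_\alpha(\kappa\varrho)-K_\alpha(\kappa)I_\alpha(\kappa\varrho)\big)\cos(\alpha\vartheta)\prod_{j=3}^d\sin x_j .$$
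This function is harmonic for $\varrho>0$, $|\vartheta|<\pi$, and vanishes on $\partial\Omega$ away from the edge $\varrho=0$. Its radial factor has order $\varrho^{-\alpha}$ at the edge, with derivative of order $\varrho^{-1-\alpha}$. Since $(1+\alpha)p>2$, we have $u_\infty\notin W^{1,p}(\Omega)$.

The translates $u_n=u_\infty(\cdot+e_1/n)$ are harmonic near $\bar\Omega$ and satisfy $|u_n|\lesssim\varrho^{-\alpha}$ on $\bar\Omega$. As $\alpha p<1$, dominated convergence gives $\|Tu_n\|_p\to0$. Take $V_n=Du_n$. ∎

**Remark 5.** In both examples the PDE residual is exactly zero, and both variables stabilize at every interior point. The failure comes from boundary errors that are small in $L^p$ but sit where the Poisson kernel is large. A positive result therefore requires an $L^s$ bound on the boundary flux of the adjoint problem.

## 4. Convergence Analysis for Variable Splitting

This section has two main results.

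1. Theorem 7 bounds the error by the loss for elliptic equations, in the whole range of exponents left by Theorem 4.
2. Theorem 10 treats equations of arbitrary type by adding a vanishing penalty.

### 4.1 Convergence from the Loss Alone

We first prove the flux bound. The idea is to use a directional derivative of the adjoint solution, which is positive wherever $A$ is nearly constant at the scale of the distance to the boundary. Its power $s-1\le1$ is then nearly a supersolution. The defect is linear in the oscillation of $A$, and it can be absorbed when $DA\in L^{s+1}$.

**Lemma 6.** *Let Assumptions 1 and 3 hold, with $p\ge2$ and $A\in W^{1,s+1}(\Omega)$. Let $2\le r<\infty$ and $r>d/2$. There is a constant $M$ with the following property. If $h\ge0$, $\|h\|_r=1$, and $\phi\in H_0^1(\Omega)$ solves $-D\cdot(A^{\mathsf T}D\phi)=h$, then $0\le\phi\le M$ and*
$$\Big|\int_\Omega ADv\cdot D\phi-\int_\Omega hv\Big|\le M\|Tv\|_{L^p(\partial\Omega)}\qquad\text{for all }v\in H^1(\Omega). \tag{2}$$

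**Proof.** The bounds on $\phi$ follow from the maximum principle and (E1).

*Step 1: reduction to smooth data.* Take $U_j$ and $\zeta$ from (E4). Mollify $A$ and $h$ at a scale smaller than $\operatorname{dist}(U_j,\partial\Omega)$ to get $A_j,h_j\in C^\infty(\bar U_j)$. This preserves ellipticity and does not increase $\|DA\|_{s+1}$ or $\|h\|_r$. For large $j$ we have $h_j\not\equiv0$.

Let $\phi_j\in C^\infty(\bar U_j)$ be the corresponding solutions with zero boundary values. Their zero extensions are bounded in $L^\infty\cap H_0^1(\Omega)$ and converge weakly in $H^1_0(\Omega)$ to $\phi$. We will prove that
$$\int_{\partial U_j}|D\phi_j|^s\lesssim1 . \tag{3}$$
Here and below, constants are independent of $j$ and $h$.

Green's formula on $U_j$, Hölder's inequality and (E4) then give (2) for $v\in C^\infty(\bar\Omega)$. A bounded $v\in H^1$ is an $H^1$ limit of uniformly bounded smooth functions, whose traces therefore converge in $L^p$. This gives (2) for bounded $v$, and truncation gives the general case. From now on we drop the index $j$.

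*Step 2: local quantities.* Let $\delta=\operatorname{dist}(\cdot,\partial U)$ and
$$\mathcal M_mF(x)=\sup_{R\ge\delta(x)}\Big(R^{-d}\int_{B(x,R)\cap U}|F|^m\Big)^{1/m}.$$
Define
$$\mathcal K=1+\mathcal M_2(DA),\qquad\mathcal H=\mathcal M_rh,\qquad w=\frac\phi\delta+\delta\mathcal H,\qquad\varepsilon=\delta\Big(\mathcal K+\frac{\mathcal H}w\Big).$$
Thus $w$ is the local size of the slope of $\phi$, and $\varepsilon$ measures the distance from a homogeneous equation with constant coefficients. We have
$$\|\mathcal K\|_{s+1}\lesssim1,\qquad\|\mathcal H\|_{3/2}\lesssim1,\qquad\delta w\lesssim1 . \tag{4}$$
The first bound is the Hardy–Littlewood maximal theorem, as $s+1>2$. The second follows from its weak-type form, as $r>3/2$. The third follows from $\phi\lesssim1$ and $\delta^2\mathcal H\le\delta^{2-d/r}$.

Each of $\delta,\mathcal K,\mathcal H,w,\varepsilon$ varies by a bounded factor on $B(x,\frac34\delta(x))$. For the first three this follows from the definitions. For $w$, and hence for $\varepsilon$, it follows from the Harnack inequality in (E1).

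To *normalize at $x$* means to replace $\phi,A,h$ by
$$\frac{\phi(x+\delta(x)\,\cdot)}{\delta(x)w(x)},\qquad A(x+\delta(x)\,\cdot),\qquad\frac{\delta(x)}{w(x)}\,h(x+\delta(x)\,\cdot).$$
The equation is preserved. With $\varepsilon=\varepsilon(x)$, and with norms taken inside the rescaled domain, the normalized data satisfy, for all $R\ge1$,
$$1-\varepsilon\le\phi(0)\le1,\qquad\|DA\|_{L^2(B_R)}\le R^{d/2}\varepsilon,\qquad\|h\|_{L^r(B_R)}\le R^{d/r}\min\{1,\varepsilon\}. \tag{5}$$

Let $A^x$ be the mean of $A$ over $B(x,\frac12\delta(x))$. Let $\phi^x$ solve $A^x:D^2\phi^x=0$ in this ball, with boundary values $\phi$. After normalizing at $x$,
$$\|\phi^x\|_{C^4(B_{1/4})}\lesssim1,\qquad\|A-A^x\|_{L^2(B_{1/2})}\lesssim\varepsilon,\qquad\|\phi-\phi^x\|_{L^1(B_{1/2})}\lesssim\varepsilon . \tag{6}$$
Indeed, (E1) gives $\phi\lesssim1$ on $B_{3/4}$. This implies the first bound and, by Caccioppoli's inequality, $\|D\phi\|_{L^2(B_{1/2})}\lesssim1$. The second bound is Poincaré's inequality.

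For the third, let $z\in H_0^1(B_{1/2})$ solve $-A^x:D^2z=\operatorname{sgn}(\phi-\phi^x)$, so that $\|z\|_{W^{1,\infty}}\lesssim1$. Then
$$\|\phi-\phi^x\|_{L^1(B_{1/2})}=\int A^xDz\cdot D\phi=\int hz+\int(A^x-A)Dz\cdot D\phi\lesssim\varepsilon .$$

*Step 3: monotonicity where $\varepsilon$ is small.* We claim that there are $c_0,\varepsilon_0>0$ such that
$$\varepsilon(x)\le\varepsilon_0\quad\Longrightarrow\quad\zeta(x)\cdot D\phi^x\ge c_0\,w(x)\ \text{ on }B(x,\tfrac14\delta(x)). \tag{7}$$
Otherwise there are data and points $x_n$ that violate (7) with $c_0=\varepsilon_0=1/n$. Then $\delta(x_n)\le\varepsilon(x_n)\to0$. Passing to subsequences throughout, assume that $\zeta(x_n)\to\zeta_\infty$, and normalize at $x_n$.

Fix a ball $B_{R'}$. For large $n$, every $\xi$ with $|\xi-\zeta_\infty|<1/2$ satisfies $\xi\cdot\nu>0$ on the rescaled boundary inside this ball. Segments in these directions cannot leave the domain within the ball. So the rescaled domain agrees there with an epigraph in the direction $\zeta_\infty$, whose Lipschitz constant is independent of $n$ and $R'$. These domains converge locally to a Lipschitz epigraph $E\supset B_1$.

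Subtract from the normalized $\phi_n$ the solution with source $h_n$ and zero boundary values on the intersection of the domain with $B_{R'}$. By (E1) and (5), the subtracted function tends to zero uniformly. The difference is a nonnegative solution of the homogeneous equation and is at most $1$ at the origin, so (E2) applies to it.

Hence the zero extensions of $\phi_n$ converge locally uniformly to a continuous $\phi_\infty\ge0$, with $\phi_\infty(0)=1$ and $\phi_\infty=0$ on $\partial E$. Caccioppoli's inequality gives weak convergence in $H^1_{\rm loc}(E)$. By (5), the coefficients converge in $L^2_{\rm loc}(E)$ to a constant elliptic matrix. So $\phi_\infty$ is a positive solution of the limiting equation, and (E3) gives $\zeta_\infty\cdot D\phi_\infty>0$ on $\bar B_{1/4}$.

By (6), the normalized functions $\phi_n^{x_n}$ converge to $\phi_\infty$ in $C^1(\bar B_{1/4})$. This contradicts the choice of $x_n$ and proves (7).

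After decreasing $\varepsilon_0$, we also have
$$\varepsilon(x)\le\varepsilon_0\quad\Longrightarrow\quad\int_{B(x,\delta(x)/20)}|D\phi|^2\gtrsim\delta(x)^dw(x)^2 . \tag{8}$$
To see this, normalize at $x$ and fix $0\le\eta\in C_c^\infty(B_{1/20})$ with $\int\eta=1$. Integration by parts, (6) and (7) give $\int\eta\,\zeta(x)\cdot D\phi\ge c_0-C\varepsilon_0\ge c_0/2$.

*Step 4: an approximate supersolution.* Take a Whitney covering of $U$ by balls $B^i=B(x_i,\delta(x_i)/20)$ with bounded overlap. Take a partition of unity $\chi_i\in C_c^\infty(B^i)$ with $|D^k\chi_i|\lesssim\delta^{-k}$ for $k\le2$. Call $i$ *good* if $\varepsilon(x_i)\le\varepsilon_0$, and *bad* otherwise. On $B^i$, define
$$\Psi_i=\begin{cases}\big(\zeta(x_i)\cdot D\phi^{x_i}\big)^{s-1}&\text{if $i$ is good},\\ w(x_i)^{s-1}&\text{if $i$ is bad},\end{cases}$$
and put $\Psi=\sum_i\chi_i\Psi_i$. Since $0<s-1\le1$, each $\Psi_i$ is a concave function of a solution of the frozen equation. Together with (6) and (7), this gives on $B^i$
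$$A^{x_i}:D^2\Psi_i\le0,\qquad\Psi_i\approx w^{s-1},\qquad|D^k\Psi_i|\lesssim w^{s-1}\delta^{-k}\quad(k\le2). \tag{9}$$

On each overlap $B^i\cap B^l$ we have
$$|D^k(\Psi_i-\Psi_l)|\lesssim\varepsilon\,w^{s-1}\delta^{-k}\qquad(k\le2). \tag{10}$$
If either index is bad, then $\varepsilon\gtrsim1$ there, and (10) follows from (9).

Suppose both are good, and let $y\in B^i\cap B^l$. The ball $B(y,\delta(y)/6)$ lies in both $B(x_i,\delta(x_i)/4)$ and $B(x_l,\delta(x_l)/4)$. Normalize at $y$. By (6), both $|A^{x_i}-A^{x_l}|$ and $\|\phi^{x_i}-\phi^{x_l}\|_{L^1(B_{1/6})}$ are $O(\varepsilon)$. Moreover,
$$A^{x_i}:D^2(\phi^{x_i}-\phi^{x_l})=(A^{x_l}-A^{x_i}):D^2\phi^{x_l}$$
is $O(\varepsilon)$ in $C^2(B_{1/6})$. By interior estimates, the derivatives of $\phi^{x_i}-\phi^{x_l}$ of order at most three are $O(\varepsilon)$ at the center. Also $|\zeta(x_i)-\zeta(x_l)|\lesssim\delta(y)\le\varepsilon$. Finally, $t\mapsto t^{s-1}$ is smooth on the compact subinterval of $(0,\infty)$ given by (6) and (7). This proves (10).

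On $B^i$, write $\Psi=\Psi_i+\sum_l\chi_l(\Psi_l-\Psi_i)$. Then (9) and (10) give $A^{x_i}:D^2\Psi\le C\varepsilon w^{s-1}\delta^{-2}$. Hence
$$D\cdot(AD\Psi)\le Cw^{s-1}\delta^{-2}\big(\varepsilon+|A-A^{x_i}|+\delta|DA|\big)\quad\text{on }B^i .$$
By (5) and (6), the last bracket has mean $O(\varepsilon(x_i))$ over $B^i$. The mean of $h$ over $B^i$ is $O(\mathcal H(x_i))$. Using $\phi\le\delta w$ and summing over $i$, we obtain
$$\int_U\phi\,\big[D\cdot(AD\Psi)\big]_++\int_Uh\Psi\ \lesssim\ Q:=\int_U\frac{\varepsilon w^s}\delta=\int_U\big(\mathcal Kw^s+\mathcal Hw^{s-1}\big). \tag{11}$$
The number $Q$ is finite, because $\mathcal K,\mathcal H,w$ are bounded for smooth data.

*Step 5: absorption.* For $\tau>0$, define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\tau^{-1}\mathbf 1_{(\tau,2\tau]}$. Then $0\le\Phi'\le1$ and $0\le\Phi(\phi)\le\phi$. Test the equation with the compactly supported Lipschitz function $\Psi\Phi'(\phi)$, and integrate by parts:
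$$\int_U\Psi\,\Phi''(\phi)\,AD\phi\cdot D\phi=\int_Uh\Psi\,\Phi'(\phi)+\int_U\Phi(\phi)\,D\cdot(AD\Psi).$$
By (11) and $\Psi\approx w^{s-1}$,
$$\frac1\tau\int_{\{\tau<\phi\le2\tau\}}w^{s-1}|D\phi|^2\lesssim Q\qquad\text{for every }\tau>0. \tag{12}$$
Multiply by $\tau$ and sum over $\tau=2^{-k}\|\phi\|_\infty$, $k\ge1$. This gives $\int_Uw^{s-1}|D\phi|^2\lesssim Q$.

On a good ball, (8) yields $\int_{B^i}w^{s+1}\lesssim\int_{B^i}w^{s-1}|D\phi|^2$. On a bad ball, $\delta w\lesssim1\lesssim\varepsilon$, so $w^{s+1}\lesssim\varepsilon w^s/\delta$. Therefore $\int_Uw^{s+1}\lesssim Q$.

Since $(s+1)/2\le3/2$, Hölder's inequality and (4) now give
$$Q\le\|\mathcal K\|_{s+1}\|w\|_{s+1}^s+\|\mathcal H\|_{(s+1)/2}\|w\|_{s+1}^{s-1}\lesssim Q^{\frac s{s+1}}+Q^{\frac{s-1}{s+1}} .$$
Both exponents are less than one, so $Q\lesssim1$.

Finally, use $w\ge\phi/\delta$ in (12). We have $\phi>0$ in $U$ and, by Hopf's lemma, $D\phi\ne0$ on $\partial U$. The coarea formula therefore gives
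$$\int_{\partial U}|D\phi|^s=\lim_{\tau\to0}\frac1\tau\int_{\{\tau<\phi\le2\tau\}}(\phi/\delta)^{s-1}|D\phi|^2\lesssim1 .$$
This is (3). ∎

The lemma concerns only the principal part of $\mathcal N$. To include a measurable drift, we use a bounded nonlinear test function of the kind used by Boccardo and Gallouët (1989).

**Theorem 7.** *Let Assumptions 1–3 hold, with $2\le p<\infty$ and $A\in W^{1,p'+1}(\Omega)$. Let $1<\rho\le2$ satisfy $(d-2)\rho<d$, and put $\delta=\operatorname{dist}(\cdot,\partial\Omega)$. Then every pair $(u,V)$ satisfies*
$$\|u-u^*\|_{L^\rho(\Omega)}+\|\delta^{d+1}(Du-Du^*)\|_{L^2(\Omega)}+\|\delta^{d+1}(V-Du^*)\|_{L^2(\Omega)}\le C\,\mathcal L_p^{VS}(u,V), \tag{13}$$
*where $C$ is independent of $u,V,f,g$. In particular, $\mathcal L^{VS}_p(u_n,V_n)\to0$ alone implies that $u_n\to u^*$ in $L^\rho(\Omega)\cap H^1_{\rm loc}(\Omega)$ and $V_n\to Du^*$ in $L^2_{\rm loc}(\Omega)$.*

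**Proof.** The exponent $r=\rho'$ is admissible in Lemma 6. Let $M$ be the resulting constant.

*Step 1: a shifted equation.* We claim that, for a sufficiently large $\sigma$,
$$v\in H^1(\Omega),\quad(\mathcal N+\sigma)v=0\quad\Longrightarrow\quad\|v\|_\rho\lesssim\|Tv\|_p . \tag{14}$$
Fix $0<\theta<\rho-1$, and define
$$\beta(t)=\operatorname{sgn}(t)\big(1-(1+|t|)^{-\theta}\big),\qquad\Theta(t)=\int_0^t\beta .$$
Then $\Theta$ is even and convex, with $0\le\Theta(t)\le|t|$. Put $t_0=(2|\Omega|)^{-1/\rho}$ and $c_1=\Theta(t_0)/t_0>0$.

The quotient $\beta^2/\beta'$ is $O(t\beta(t))$ on bounded sets and is $O(|t|^{1+\theta})=o(|t|^\rho)$ at infinity. So we can choose $\sigma$ such that $\mathcal N+\sigma$ is coercive on $H^1_0$ and
$$\frac{\|b\|_\infty^2}{4\lambda_0}\frac{\beta(t)^2}{\beta'(t)}-(\sigma-\|c\|_\infty)\,t\beta(t)\le\frac{c_1}{4M}|t|^\rho\qquad(t\in\mathbb R). \tag{15}$$

To prove (14), assume $\|v\|_\rho=1$, and let $\phi$ be given by Lemma 6 for $h=|v|^{\rho-1}$. Testing the equation with $\phi\beta(v)\in H_0^1$ gives
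$$\int AD\Theta(v)\cdot D\phi=-\int\phi\Big(\beta'(v)ADv\cdot Dv+\beta(v)\,b\cdot Dv+(c+\sigma)v\beta(v)\Big).$$
By Young's inequality, (15) and $0\le\phi\le M$, the right side is at most $c_1/4$. On the other hand, convexity of $\Theta$ gives
$$\int h\,\Theta(v)\ge c_1\int_{\{|v|\ge t_0\}}|v|^\rho\ge\frac{c_1}2 .$$
Applying (2) to $\Theta(v)$ yields $c_1/4\le M\|Tv\|_p$. This proves (14).

*Step 2: the global bound.* Let $e=u-u^*\in H^1(\Omega)$, and assume that $\ell=\mathcal L_p^{VS}(u,V)$ is finite. We have
$$\mathcal Ne=\big(-D\cdot(AV)+b\cdot V+cu-f\big)-D\cdot\big(A(Du-V)\big)+b\cdot(Du-V).$$
As $p\ge2$, it follows that $\|\mathcal Ne\|_{H^{-1}}+\|Te\|_p\lesssim\ell$.

By coercivity, we can write $e=v+e_0$ with $(\mathcal N+\sigma)v=0$ and $e_0\in H_0^1$. Then $\|v\|_\rho\lesssim\ell$ by (14), and $\mathcal Ne_0=\mathcal Ne+\sigma v$.

Let $h\in L^r(\Omega)$. Assumption 3 and the Fredholm alternative give $z\in H_0^1$ with $\mathcal J(\psi,z)=\int h\psi$ for all $\psi\in H_0^1$. It satisfies $\|z\|_{H^1}\lesssim\|h\|_r$ and, by (E1), $\|z\|_\infty\lesssim\|h\|_r$. Hence
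$$\Big|\int he_0\Big|=\Big|\langle\mathcal Ne,z\rangle+\sigma\int vz\Big|\lesssim\ell\,\|h\|_r .$$
Thus $\|e_0\|_\rho\lesssim\ell$, and so $\|e\|_\rho\lesssim\ell$.

*Step 3: the gradients.* Let $m=d+1$. Testing $\mathcal Ne$ with $\delta^{2m}e$ gives the Caccioppoli inequality
$$\|\delta^mDe\|_2+\|\delta^me\|_{H^1}\lesssim\|\delta^{m-1}e\|_2+\ell .$$
By the inequalities of Hölder and Sobolev,
$$\|\delta^{m-1}e\|_2\le\|\delta^me\|_{2d/(d-1)}^{1-1/m}\|e\|_1^{1/m}\lesssim\|\delta^me\|_{H^1}^{1-1/m}\,\ell^{1/m}.$$
Young's inequality now gives $\|\delta^mDe\|_2+\|\delta^me\|_{H^1}\lesssim\ell$. Since $\|V-Du\|_2\lesssim\ell$, this proves (13). ∎

Theorems 4 and 7 together answer the question of the introduction.

**Corollary 8.** *Let $d\ge3$, $1<p<\infty$ and $1\le q\le\infty$. The Premise holds for every problem satisfying Assumptions 1–3 with $A\in W^{1,q}(\Omega)$ if and only if $p\ge2$ and $q\ge p'+1$.*

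### 4.2 Convergence without Ellipticity

We now allow any $1<p<\infty$ and any $d\ge1$. The matrix $A$ may be degenerate or indefinite, and solutions need not be unique. We first show that a smooth auxiliary variable can approximate $Du^*$ while keeping the PDE residual small.

**Lemma 9.** *Let Assumption 1 hold, with $A\in W^{1,\max\{p,s\}}(\Omega)$. Suppose $W\in L^p(\Omega,\mathbb R^d)$ and $D\cdot(AW)\in L^p(\Omega)$. Then there are $V_n\in C^\infty(\bar\Omega,\mathbb R^d)$ with $V_n\to W$ and $D\cdot(AV_n)\to D\cdot(AW)$ in $L^p(\Omega)$.*

**Proof.** Extend $A$ to a bounded element of $W^{1,\max\{p,s\}}(\mathbb R^d)$. Suppose that $Z\in L^s(\Omega,\mathbb R^d)$ and $\phi\in L^s(\Omega)$ satisfy
$$\int_\Omega\big(Z\cdot V+\phi\,D\cdot(AV)\big)=0\qquad\text{for all }V\in C_c^\infty(\mathbb R^d,\mathbb R^d). \tag{16}$$
By the Hahn–Banach theorem, it suffices to prove the same identity for $V=W$. Extend $Z$ and $\phi$ by zero. Then (16) says that $A^{\mathsf T}D\phi=Z$ on $\mathbb R^d$, in the sense of (E5) for each column of $A$.

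Apply (E5) with $(m_1,m_2)=(p,s)$. It gives $A^{\mathsf T}D(\eta_\tau*\phi)\to Z$ in $L^1_{\rm loc}$. Let $\beta_k(t)=k\tanh(t/k)$. Passing to the limit in the classical chain rule, using $DA\in L^p$ and convergence of $\eta_\tau*\phi$ in $L^s$, we get
$$A^{\mathsf T}D\beta_k(\phi)=\beta_k'(\phi)Z .$$

Take a finite smooth partition of unity near $\bar\Omega$, each member $\chi$ being supported in $\Omega$ or in one boundary chart. The function $\psi=\chi\beta_k(\phi)$ is bounded and vanishes outside $\Omega$. It satisfies
$$A^{\mathsf T}D\psi=\chi\beta_k'(\phi)Z+\beta_k(\phi)A^{\mathsf T}D\chi\in L^s .$$
In a boundary chart, choose a mollifier supported in an open inward cone. Then $\psi_\tau=\eta_\tau*\psi\in C_c^\infty(\Omega)$ for small $\tau$.

Because $\psi$ is bounded, (E5) now applies with $(m_1,m_2)=(s,\infty)$. It gives $A^{\mathsf T}D\psi_\tau\to A^{\mathsf T}D\psi$ in $L^s$. We may therefore pass to the limit in
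$$\int_\Omega\big(W\cdot A^{\mathsf T}D\psi_\tau+\psi_\tau\,D\cdot(AW)\big)=0 .$$
Summing over the partition gives $\int_\Omega\big(\beta_k'(\phi)Z\cdot W+\beta_k(\phi)\,D\cdot(AW)\big)=0$. Dominated convergence as $k\to\infty$ finishes the proof. ∎

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nonempty classes of pairs $(u,V)$ whose union is dense in $C^1(\bar\Omega,\mathbb R^{1+d})$. Networks with tanh activation and increasing width are an example (Hornik et al., 1990).

Under Assumptions 1 and 2, the generalized solutions form a nonempty closed affine subspace of $W^{1,p}$ with a common trace. By reflexivity and strict convexity, exactly one of them minimizes $\|Du\|_p$. Call it $u^\dagger$.

**Theorem 10.** *Let Assumptions 1 and 2 hold, with $1<p<\infty$ and $A\in W^{1,\max\{p,p'\}}(\Omega)$.*

1. *For every generalized solution $u^*$ there are $(u_n,V_n)\in\mathcal F_n$ such that $\mathcal L_p^{VS}(u_n,V_n)\to0$ and $(u_n,V_n)\to(u^*,Du^*)$ in $W^{1,p}\times L^p$. In particular,*
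$$\epsilon_n:=\inf_{\mathcal F_n}\big(\mathcal L^{VS}_p(u,V)+\|V-Du^\dagger\|_p\big)\to0 .$$
2. *Let $\alpha_n>0$ tend to zero so slowly that $\epsilon_n/\alpha_n\to0$. Suppose $(u_n,V_n)$ minimizes $\mathcal L_p^{VS}(u,V)+\alpha_n\|V\|_p$ over $\mathcal F_n$ up to an error $o(\alpha_n)$. Then $u_n\to u^\dagger$ in $W^{1,p}(\Omega)$ and $V_n\to Du^\dagger$ in $L^p(\Omega)$.*

**Proof.** For part 1, note that $D\cdot(ADu^*)=b\cdot Du^*+cu^*-f\in L^p$. Approximate $Du^*$ by Lemma 9, and approximate $u^*$ in $W^{1,p}$ by smooth functions. All three loss terms then tend to zero. Since $A\in W^{1,p}$, the loss is continuous in the $C^1$ norm, so the pairs can be taken from the classes $\mathcal F_n$.

For part 2, comparison with near-minimizers in the definition of $\epsilon_n$ gives
$$\mathcal L_p^{VS}(u_n,V_n)+\alpha_n\|V_n\|_p\le\alpha_n\|Du^\dagger\|_p+o(\alpha_n).$$
So the loss tends to zero and $\limsup\|V_n\|_p\le\|Du^\dagger\|_p$. Both $Du_n$ and $Tu_n$ are then bounded in $L^p$, and Poincaré's inequality bounds $u_n$ in $W^{1,p}$.

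Vanishing of the loss gives $Tu_n\to g$ and $\mathcal J(u_n,\psi)\to\int f\psi$ for every test function $\psi$. Hence each weak limit point $u$ is a generalized solution with $\|Du\|_p\le\|Du^\dagger\|_p$, which forces $u=u^\dagger$.

Thus $V_n\rightharpoonup Du^\dagger$ with convergence of norms, and uniform convexity makes the convergence strong. The gradient matching and boundary terms then give $u_n\to u^\dagger$ in $W^{1,p}$. ∎

**Remark 11 (Sharpness).** The exponent $\max\{p,p'\}$ cannot be lowered. Let $1\le q<\max\{p,p'\}$. On $\Omega=(0,1)$, take $b=c=0$, $f=1$, $g=0$ and $A=a_0+(x(1-x))^\alpha$, with the following parameters.

- If $q<p'$, take $a_0=0$ and $1-1/q<\alpha<1/p$.
- Otherwise $q<p$; take $a_0=1$ and $1-1/q<\alpha<1-1/p$.

Then $A\in W^{1,q}$, and $u^*(x)=\int_0^x(\frac12-t)A(t)^{-1}dt$ is the unique generalized solution.

If $(u,V)$ has finite loss, then $V$ is continuous on $[0,1]$ and $AV$ vanishes at both endpoints. In the first case this is because $A$ does. In the second, $A'V\in L^p$ while $A'\notin L^p$ near either endpoint, so $V$ vanishes there. The residual $-(AV)'-1$ therefore has integral $-1$, and $\mathcal L_p^{VS}\ge\lambda_{\mathcal N}$ for every pair.

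### 4.3 Discussion and Implications

- **Convergence of trained networks.** Let $p=2$, let Assumptions 1–3 hold, and let $A\in W^{1,3}$. By Theorem 10, the infimum of the unmodified loss over $\mathcal F_n$ tends to zero. By Theorem 7, any pairs that attain this infimum up to $o(1)$ converge to the solution. No bound on the weights, penalty on $V$, or further regularity of $u^*$ is needed. For $d\le3$ one may take $\rho=2$ in (13).

- **The norm of convergence.** Some weight on the gradient in (13) is necessary. On the unit disc, $u_n=n^{-1/2}\operatorname{Re}(x_1+ix_2)^n$ with $V_n=Du_n$ has vanishing loss for the homogeneous Laplace problem, yet $\|Du_n\|_2^2=\pi$. Global convergence in $W^{1,p}$ thus needs an extra ingredient, such as the hypothesis of Park et al. or the penalty in Theorem 10.

- **Choice of the loss exponent.** As $p$ grows from $2$, the threshold $p'+1$ decreases from $3$ towards $2$. A natural condition for the loss to be finite on smooth networks is $A\in W^{1,p}$. For $d\ge3$, Corollary 8 shows that this condition guarantees the Premise exactly when $p\ge(3+\sqrt5)/2$.

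- **Ordinary PINNs.** Taking $V=Du$ shows that (13) also bounds the error by the usual $L^p$ PINN loss, under the same assumptions.

## 5. Conclusion

For uniquely solvable uniformly elliptic equations with $p\ge2$ and $A\in W^{1,p'+1}$, the variable splitting loss controls the error with no hypothesis on the auxiliary variable. In every dimension $d\ge3$, neither exponent can be lowered. For equations of arbitrary type, the sharp condition $A\in W^{1,\max\{p,p'\}}$ makes every generalized solution attainable, and a vanishing penalty gives convergence in $W^{1,p}$.

Several questions remain. Theorem 7 holds for $d=2$, but we do not claim that its exponent is optimal there. We have not optimized the global norm or the power of $\delta$ in (13), and we have not treated $p=1$ or $p=\infty$. As in Park et al., all results concern the continuous loss, so quadrature and optimization errors need a separate analysis.
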